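\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,url}

\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\T}{\ensuremath{\mathsf{T}}}
\newcommand{\Sph}{\ensuremath{\mathsf{S}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}

\title{\LARGE \bf A Short Proof of Almost Global Exponential Stability\\ for Vision-Based Attitude Formation Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\begin{document}
\allowdisplaybreaks
\maketitle \thispagestyle{empty} \pagestyle{empty}

\begin{abstract}
A short, self-contained proof is given for the stability theorem of Wu and Lee on attitude formation tracking with line-of-sight measurements. The theorem concerns any number of spacecraft paired in a chain, with fixed and non-collinear lines of sight, two distinct gains on each edge, and bounded desired angular velocities. It states that the desired relative attitudes are almost globally exponentially stable, and it estimates the region of attraction. All of this is derived from one Lyapunov inequality. Applied to the difference of two solutions, the same inequality shows that the exceptional initial conditions have measure zero, so no stable manifold theory is needed.
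\end{abstract}

\section{Introduction}

Spacecraft flying in formation can observe one another with optical sensors, and these line-of-sight (LOS) measurements determine their relative attitudes. Following a stabilization result for two spacecraft~\cite{Lee12}, Wu and Lee proposed a tracking controller that feeds back the LOS directly~\cite{WuLee12}. Their main result, Proposition 4 of~\cite{WuLee12}, is almost global exponential stability for a chain of $n$ spacecraft. Later work added position control~\cite{WuLee14} and fixed disturbances~\cite{WuFle17}.

The analysis in~\cite{WuLee12} treats two spacecraft and then three, and the proof for general $n$ is omitted. It differentiates the error vectors explicitly, imports a two-sided estimate from~\cite{Lee12} and a list of critical points from~\cite{BulLew05}, and checks the definiteness of a family of matrices that grows with $n$. The undesired equilibria are shown to be unstable by Chetaev's theorem, and the almost global conclusion is inferred from the dimension of their stable manifolds. This last step needs further justification, since the closed loop is time-varying, and instability alone does not imply that a region of attraction has measure zero.

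Recent work deals with such exceptional sets in two ways. First, one may work with a time-invariant closed loop. This is the setting of the synchronization results on trees in~\cite{BouBer25}, and in~\cite[Remark 2]{LiFen26} a gyroscopic term is canceled expressly to reach it. Second, one may construct time-varying center-stable sets. This is done for discrete time in~\cite{MusBou26} by the graph transform, assuming that the linearizations share an invariant splitting. Neither approach applies directly to the controller of~\cite{WuLee12}.

In this paper, the theorem of Wu and Lee is proved for all $n\geq2$ at once, with the same controller, assumptions, and region of attraction. There are two simplifications. First, the configuration error of the whole formation is written as one time-independent function with nondegenerate critical points, which replaces the matrix estimates by a single scalar inequality. Second, the difference of two solutions near an undesired equilibrium is almost a solution itself, so the same inequality applies to it. It follows that the states trapped near that equilibrium meet each line in a certain direction at most once. Beyond calculus and basic facts on differential equations, only Fubini's theorem is used.

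Several ingredients are borrowed. Adding a small cross term to the energy is standard~\cite{Kod89,BulLew05}, and both this device and the matrix $P_i$ below appear in~\cite{WuLee12}. The quaternion form of the error function is that of Davenport's method; see~\cite{ShuOh81}. Indefinite Lyapunov functions on pairs of solutions are a known form of the cone conditions of hyperbolic dynamics~\cite{Lew80,Zgl09}, and two trajectories separated along a direction of negative curvature are compared in~\cite{JinGe17} for gradient descent. The observation made here is that the Lyapunov function already needed for tracking, with one extra term, provides such a comparison.

\section{Problem Formulation}

\subsection{Formation Configuration}

Let $n\geq 2$ spacecraft be paired by the edge set
\begin{align*}
\mathcal{E}=\{(i,j)\in\{1,\ldots,n\}^2\,|\,|i-j|=1\},
\end{align*}
and let $d_i\in\{1,2\}$ be the number of neighbors of the $i$-th one. Each edge has a third spacecraft $\rho(i,j)=\rho(j,i)$ that is observed from both ends. When $n=2$, this is an additional spacecraft whose attitude is not controlled. The notation is as follows.
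\begin{center}
\begin{tabular}{lp{5.4cm}}
$R_i\in\SO$ & the attitude of spacecraft $i$, mapping its body frame to the inertial frame,\\
$s_{ij}\in\Sph^2$ & the inertial direction from $i$ to $j$,\\
$b_{ij}=R_i^\T s_{ij}$ & the LOS measured by spacecraft $i$,\\
$Q_{ij}=R_j^\T R_i$ & the attitude of $i$ relative to $j$,\\
$Q^d_{ij}=(Q^d_{ji})^\T$ & the desired value of $Q_{ij}$.
\end{tabular}
\end{center}

\begin{assump}\label{assump:fixed}
The directions $s_{ij}$ are constant in time.
\end{assump}

\begin{assump}\label{assump:plane}
For $(i,j)\in\mathcal{E}$, the spacecraft $i$, $j$, and $\rho(i,j)$ are not collinear.
\end{assump}

For $(i,j)\in\mathcal{E}$, $l=\rho(i,j)$, and $\nu\in\{\alpha,\beta\}$, set
\begin{align*}
s^\alpha_{ij}=s_{ij},\quad
s^\beta_{ij}=\frac{s_{ij}\times s_{il}}{\|s_{ij}\times s_{il}\|},\quad
b^\nu_{ij}=R_i^\T s^\nu_{ij}.
\end{align*}
The vectors $b^\nu_{ij}$ can be computed from the measurements $b_{ij},b_{il}$. The vectors $s^\alpha_{ij},s^\beta_{ij}$ point along a side of a triangle and along its normal. They are constant and orthonormal, and they satisfy $s^\nu_{ji}=-s^\nu_{ij}$.

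\subsection{Attitude Dynamics and Control Inputs}

Each spacecraft is a rigid body with inertia matrix $J_i=J_i^\T>0$, angular velocity $\Omega_i$, and control moment $u_i$:
\begin{align}
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=u_i,\qquad \dot R_i=R_i\hat\Omega_i.\label{eqn:EOM}
\end{align}
Here $\hat xy=x\times y$, so that $R\hat xR^\T=(Rx)^\wedge$ for $R\in\SO$. The largest eigenvalue of $J_i$ is $\lambda_{M_i}$. The norm of a vector, a matrix, or a tuple of them is the Euclidean norm of all its entries.

\begin{assump}\label{assump:Bd}
The commands $Q^d_{ij}(t)$ and the desired angular velocities $\Omega^d_i(t)$ are smooth, each $\Omega^d_i$ is bounded on $t\geq0$, and
\begin{align}
\dot Q^d_{ij}=Q^d_{ij}\hat\Omega^d_i-\hat\Omega^d_jQ^d_{ij}\quad\text{for $(i,j)\in\mathcal{E}$}.\label{eqn:Qddot}
\end{align}
\end{assump}

Equation \refeqn{Qddot} says that the desired relative angular velocity is $\Omega_i^d-Q^d_{ji}\Omega^d_j$, as required in~\cite{WuLee12}.

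Choose positive gains $k_{\Omega_i}$ and $k^\nu_{ij}=k^\nu_{ji}$ with $k^\alpha_{ij}\neq k^\beta_{ij}$. The error variables of~\cite{WuLee12} are
\begin{align}
\Psi_{ij}&=\sum_{\nu} k^\nu_{ij}\,(1+b^\nu_{ji}\cdot Q^d_{ij}b^\nu_{ij}),\label{eqn:Psiij}\\
e_{ij}&=\sum_{\nu} k^\nu_{ij}\,(Q^d_{ji}b^\nu_{ji})\times b^\nu_{ij},\label{eqn:eij}
\end{align}
and $v_i=\Omega_i-\Omega_i^d$, which is written $e_{\Omega_i}$ there. With $e_i=\sum_{j:(i,j)\in\mathcal{E}}e_{ij}$, the control inputs of~\cite{WuLee12} are
\begin{align}
u_i=-\frac{1}{d_i}e_i-k_{\Omega_i}v_i+\hat\Omega^d_iJ_i\Omega_i+J_i\dot\Omega^d_i.\label{eqn:u}
\end{align}

\section{Relative Attitude Errors Between Two Spacecraft}

We begin with a single edge $(i,j)$, where $j=i+1$. Its attitude error, seen from the inertial frame, is
\begin{align*}
P_i=R_iQ^d_{ji}R_j^\T\in\SO,
\end{align*}
and $\|P_i-I\|=\|Q_{ij}-Q^d_{ij}\|$. Write $k^\nu=k^\nu_{ij}$ and $s^\nu=s^\nu_{ij}$, and define two time-independent functions on $\SO$:
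\begin{align*}
F_i(X)&=\sum_\nu k^\nu(1-s^\nu\cdot Xs^\nu),\\
\gamma_i(X)&=\sum_\nu k^\nu\, s^\nu\times Xs^\nu.
\end{align*}
Since $-s\cdot(\eta\times Xs)=\eta\cdot(s\times Xs)$, the derivative of $F_i$ along $\hat\eta X$ is $\eta\cdot\gamma_i(X)$. Thus $\gamma_i$ is the gradient of $F_i$.

\begin{prop}\label{prop:edge}
Under Assumptions \ref{assump:fixed}--\ref{assump:Bd}, and with $\gamma_i$ evaluated at $P_i$, we have:
\renewcommand{\labelenumi}{(\roman{enumi})}
\begin{enumerate}
\item $\Psi_{ij}=F_i(P_i)$, $e_{ij}=R_i^\T\gamma_i$, and $e_{ji}=-R_j^\T P_i^\T\gamma_i$.
\item $\dot P_i=(R_iv_i-P_iR_jv_j)^\wedge P_i$, and\\ $\dot\Psi_{ij}=e_{ij}\cdot v_i+e_{ji}\cdot v_j$.
\item The function $F_i\geq0$ has exactly four critical points, all nondegenerate. One is its only zero, $I$. At the other three, $F_i\geq2\min\{k^\alpha,k^\beta\}$ and the Hessian has a negative eigenvalue.
\end{enumerate}
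\end{prop}

\begin{proof}
Substituting $b^\nu_{ij}=R_i^\T s^\nu$ and $b^\nu_{ji}=-R_j^\T s^\nu$ into \refeqn{Psiij} and \refeqn{eij} gives (i). By \refeqn{EOM} and \refeqn{Qddot},
\begin{align*}
\dot P_i=R_i(\hat v_iQ^d_{ji}-Q^d_{ji}\hat v_j)R_j^\T=(R_iv_i-P_iR_jv_j)^\wedge P_i.
\end{align*}
Hence $\dot\Psi_{ij}=\gamma_i\cdot(R_iv_i-P_iR_jv_j)$, and (ii) follows from (i).

For (iii), let $(q_0,q_1,q_2,q_3)\in\Sph^3$ be a unit quaternion of $X$ in the basis $s^\alpha,s^\beta,s^\alpha\times s^\beta$. Then $s^\alpha\cdot Xs^\alpha=1-2(q_2^2+q_3^2)$ and $s^\beta\cdot Xs^\beta=1-2(q_1^2+q_3^2)$, so
\begin{align}
F_i=2k^\beta q_1^2+2k^\alpha q_2^2+2(k^\alpha+k^\beta)q_3^2.\label{eqn:quat}
\end{align}
This is a diagonal quadratic form with four distinct eigenvalues $\kappa_0=0,\kappa_1,\kappa_2,\kappa_3$. Its critical points on $\Sph^3$ are its unit eigenvectors $q_m=\pm1$, which represent four rotations. Near the $m$-th one, the other three components are coordinates on $\SO$, and $F_i=\kappa_m+\sum_{l\neq m}(\kappa_l-\kappa_m)q_l^2$. Every assertion of (iii) can be read from this expression.
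\end{proof}

\section{Relative Attitude Formation Tracking}

For the whole formation, collect the variables $P_i,\gamma_i,e_i,v_i$ into tuples $P,\gamma,e,v$, and let
\begin{align*}
\Psi(P)=\sum_{i=1}^{n-1}F_i(P_i),\qquad
\psi^*=2\min_{(i,j)\in\mathcal{E}}\{k^\alpha_{ij},k^\beta_{ij}\}.
\end{align*}
By Proposition \ref{prop:edge}, the function $\Psi$ on $\SO^{n-1}$ has gradient $\gamma$ and $4^{n-1}$ critical points $P^*$, all nondegenerate. We call $(P,v)=(P^*,0)$ the \textit{desired equilibrium} if $P^*=\mathbf{I}=(I,\ldots,I)$, and an \textit{undesired equilibrium} otherwise. In the second case, $\Psi(P^*)\geq\psi^*$ and the Hessian of $\Psi$ at $P^*$ has a negative eigenvalue.

Below, $C$ denotes a positive constant that may change from line to line. It never depends on time or on the solution.

\subsection{Lyapunov Function}

With $\mathbf{J}=\mathrm{diag}[d_1J_1,\ldots,d_nJ_n]$, let
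\begin{align*}
\mathcal{U}=\Psi+\frac{1}{2}v\cdot\mathbf{J}v,\qquad
\mathcal{V}=\mathcal{U}+c\,e\cdot\mathbf{J}v.
\end{align*}

\begin{prop}\label{prop:V}
Under Assumptions \ref{assump:fixed}--\ref{assump:Bd}, for each sufficiently small $c>0$ there is $a>0$ such that all solutions of \refeqn{EOM}, \refeqn{u} satisfy $\dot{\mathcal{U}}\leq0$ and
\begin{align}
\dot{\mathcal{V}}\leq-a(\|\gamma\|^2+\|v\|^2).\label{eqn:Vdot}
\end{align}
\end{prop}

\begin{proof}
Substituting \refeqn{u} into \refeqn{EOM} yields
\begin{align}
d_iJ_i\dot v_i=d_i(J_i\Omega_i)\times v_i-d_ik_{\Omega_i}v_i-e_i.\label{eqn:vdot}
\end{align}
As $\dot\Psi=e\cdot v$, we obtain $\dot{\mathcal{U}}=-\sum_id_ik_{\Omega_i}\|v_i\|^2$. By Proposition \ref{prop:edge},
\begin{align}
e_i=R_i^\T(\gamma_i-P_{i-1}^\T\gamma_{i-1}),\label{eqn:ei}
\end{align}
where the terms with $\gamma_0$ and $\gamma_n$ are absent. Thus $\|\gamma_i\|\leq\|e_i\|+\|\gamma_{i-1}\|$, and induction gives $\|\gamma\|\leq C\|e\|$. Also, $\|e\|\leq2\|\gamma\|\leq C$.

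Since $\|\dot P\|\leq C\|v\|$, differentiating \refeqn{ei} gives $\|\dot e_i+\hat\Omega_ie_i\|\leq C\|v\|$. Since $e_i$ and $\Omega^d_i$ are bounded, $\|\Omega_i\|\|e_i\|\leq C(\|e\|+\|v\|)$. These two bounds and \refeqn{vdot} imply
\begin{align*}
\frac{d}{dt}(e\cdot\mathbf{J}v)&\leq-\|e\|^2+C\|v\|(\|e\|+\|v\|)\\
&\leq-\frac{1}{2}\|e\|^2+C\|v\|^2.
\end{align*}
Multiplying by a small $c$ and adding $\dot{\mathcal{U}}$ proves \refeqn{Vdot}.
\end{proof}

\subsection{Almost Global Exponential Stability for $n$ Spacecraft}

The tracking error is $z=(P-\mathbf{I},v)$, whose norm satisfies
\begin{align*}
\|z\|^2=\sum_{i=1}^{n-1}\|Q_{i,i+1}-Q^d_{i,i+1}\|^2+\sum_{i=1}^n\|\Omega_i-\Omega_i^d\|^2.
\end{align*}
We say that the desired equilibrium is \textit{almost globally exponentially stable} if it is exponentially stable and $z(t)\to0$ exponentially from every initial state outside a subset of $(\SO\times\Re^3)^n$ of measure zero.

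\begin{prop}\label{prop:main}
Let $n\geq2$ spacecraft in a chain obey \refeqn{EOM} and \refeqn{u}, with positive gains such that $k^\nu_{ij}=k^\nu_{ji}$ and $k^\alpha_{ij}\neq k^\beta_{ij}$. Under Assumptions \ref{assump:fixed}--\ref{assump:Bd}, the desired equilibrium is almost globally exponentially stable. More precisely:
\renewcommand{\labelenumi}{(\roman{enumi})}
\begin{enumerate}
\item Every solution exists for all $t\geq0$, and $(P,v)$ converges to one of the $4^{n-1}$ equilibria.
\item For each $\psi\in(0,\psi^*)$ there are $K,\mu>0$ such that, if
\begin{align}
\sum_{i=1}^{n-1}\Psi_{i,i+1}+\frac{1}{2}\sum_{i=1}^nd_i\lambda_{M_i}\|v_i\|^2\leq\psi\label{eqn:ROA}
\end{align}
at a time $t_0\geq0$, then for all $t\geq t_0$,
\begin{align*}
\|z(t)\|\leq K\exp(-\mu(t-t_0))\|z(t_0)\|.
\end{align*}
\item Each undesired equilibrium is unstable, and the initial states attracted to it form a set of measure zero.
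\end{enumerate}
\end{prop}

\begin{proof}
Since $\mathcal{U}$ does not increase, $v$ is bounded along each solution. Hence the solution exists for all $t\geq0$, and $\mathcal{V}$, $\dot P$, and $\dot v$ are bounded along it. By \refeqn{Vdot}, the function $\|\gamma\|^2+\|v\|^2$ is integrable. Its derivative is bounded, so it tends to zero. As $\gamma$ has finitely many zeros on a compact manifold, the continuous curve $P(t)$ converges to one of them. This proves (i).

For (ii), call two functions comparable if each is at most a positive constant times the other, where the constants may depend on $\psi$. The only critical point in the compact set $\{\Psi\leq\psi\}$ is the nondegenerate minimum $\mathbf{I}$. Hence $\Psi$, $\|\gamma\|^2$, and $\|P-\mathbf{I}\|^2$ are comparable on this set, by Taylor's theorem near $\mathbf{I}$ and by compactness elsewhere. Condition \refeqn{ROA} gives $\Psi\leq\mathcal{U}\leq\psi$ for $t\geq t_0$. So $\mathcal{U}$ and $\|\gamma\|^2+\|v\|^2$ are comparable to $\|z\|^2$. The same holds for $\mathcal{V}$ if $c$ is small, since $|e\cdot\mathbf{J}v|\leq C\|\gamma\|\|v\|$. Then \refeqn{Vdot} gives $\dot{\mathcal{V}}\leq-2\mu\mathcal{V}$ for some $\mu>0$, which proves (ii).

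We prove (iii) in three steps. Fix a critical point $P^*\neq\mathbf{I}$ and a value of $c$ for which \refeqn{Vdot} holds.

\textit{Local form.} Take coordinates $p$ on $\SO^{n-1}$ centered at $P^*$, and put $y=(p,v)$ and $R=R_n$. At each time, $(y,R)$ parametrizes the states with $P$ near $P^*$ diffeomorphically, because $R_i=P_iR_{i+1}Q^d_{i,i+1}$. Write $\mathcal{V}-\Psi(P^*)=V(t,y,R)$, and write the closed loop as
\begin{align}
\dot y=f(t,y,R),\qquad\dot R=R(\Omega^d_n+v_n)^\wedge.\label{eqn:local}
\end{align}
By Proposition \ref{prop:edge}(ii), \refeqn{vdot}, and \refeqn{ei}, the functions $f$ and $V$ are smooth in $y$ and affine in the entries of $R$. They depend on time only through the bounded quantities $Q^d_{ij}$ and $\Omega^d_i$. Hence their derivatives in $(y,R)$ are bounded, uniformly in $t$, for $R\in\SO$ and $y$ in a small ball $\|y\|\leq r\leq 1$. Since $f$, $V$, and $\partial_yV$ vanish at $y=0$ for every $R$,
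\begin{align}
\begin{aligned}
\|\partial_Rf\|+\|\partial_yV\|&\leq C\|y\|,\\
|V|+\|\partial_RV\|&\leq C\|y\|^2.
\end{aligned}\label{eqn:Taylor}
\end{align}
Nondegeneracy gives $\|p\|\leq C\|\gamma\|$ if $r$ is small. So, after decreasing $a$, \refeqn{Vdot} says that at every such $(t,y,R)$,
\begin{align}
\partial_tV+\partial_yV\cdot f+\partial_RV\cdot R(\Omega^d_n+v_n)^\wedge\leq-a\|y\|^2.\label{eqn:LV}
\end{align}
Finally, let $w$ be a unit vector on which the Hessian of $\Psi$ at $p=0$ is negative. Since $V=\Psi-\Psi(P^*)$ when $v=0$, decreasing $r$ gives
\begin{align}
V(t,(\sigma w,0),R)<0\quad\text{for $0<|\sigma|\leq r$}.\label{eqn:neg}
\end{align}

\textit{Difference of two solutions.} Let $0<\epsilon\leq r/2$. The constants $C$ below do not depend on $\epsilon$. Let $S_T$ be the closed set of states at time $T$ whose solutions satisfy $\|y(t)\|\leq\epsilon$ for all $t\geq T$. Take two such solutions $(y,R)$ and $(y',R')$, and define
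\begin{align*}
\xi=y-y',\quad\delta=\|R-R'\|,\quad\mathcal{W}=V(t,\xi,R)+\epsilon\delta^2.
\end{align*}
The ball contains no other equilibrium, so $\xi\to0$ by (i). We claim that $\mathcal{W}(T)\geq0$ if $\epsilon$ is small.

First, $\xi$ almost solves \refeqn{local}. With $t$ suppressed,
\begin{align*}
\dot\xi-f(\xi,R)&=\int_0^1[\partial_yf(y'+\tau\xi,R)-\partial_yf(\tau\xi,R)]\,\xi\,d\tau\\
&\quad+f(y',R)-f(y',R'),
\end{align*}
and the right side has norm at most $C\epsilon(\|\xi\|+\delta)$. The derivative of $V(t,\xi,R)$ equals the left side of \refeqn{LV}, evaluated at $(t,\xi,R)$, plus
\begin{align*}
\partial_yV\cdot(\dot\xi-f(\xi,R))+\partial_RV\cdot R\hat v'_n.
\end{align*}
By \refeqn{Taylor}, these two terms are at most $C\epsilon\|\xi\|(\|\xi\|+\delta)$. Next, $\delta=\|R(R')^\T-I\|$, and the derivative of $R(R')^\T$ is $R(v_n-v'_n)^\wedge(R')^\T$. Thus $\frac{d}{dt}\delta^2\leq C\delta\|\xi\|$. Altogether,
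\begin{align*}
\dot{\mathcal{W}}\leq-a\|\xi\|^2+C\epsilon\|\xi\|(\|\xi\|+\delta).
\end{align*}
Whenever $\mathcal{W}<0$, \refeqn{Taylor} gives $\epsilon\delta^2\leq C\|\xi\|^2$, and therefore
\begin{align*}
\dot{\mathcal{W}}\leq(-a+C\sqrt\epsilon)\|\xi\|^2.
\end{align*}
Fix $\epsilon$ with $C\sqrt\epsilon\leq a$. If $\mathcal{W}(T)<0$, then $\mathcal{W}(t)\leq\mathcal{W}(T)<0$ for all $t\geq T$. This contradicts $\mathcal{W}\geq-C\|\xi\|^2\to0$, and the claim follows.

\textit{Measure zero.} Suppose that two distinct points of $S_T$ have $R=R'$ and $y-y'=(\sigma w,0)$. Then $\mathcal{W}(T)<0$ by \refeqn{neg}, contrary to the claim. So for each $R$, every line parallel to $(w,0)$ meets $S_T$ at most once, and $S_T$ has measure zero by Fubini's theorem. In particular, there are solutions starting arbitrarily near the equilibrium that leave $\|y\|\leq\epsilon$, so it is unstable.

Any solution converging to $(P^*,0)$ lies in $S_T$ at some integer time $T$. The flow from time $0$ to time $T$ is a diffeomorphism onto an open set, so the preimage of $S_T$ has measure zero. Taking the union over $T$ proves (iii).

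By (i) and (iii), $z\to0$ for almost every initial state. Each such solution eventually satisfies \refeqn{ROA} with $\psi=\psi^*/2$, and from then on it converges exponentially by (ii).
\end{proof}

At $t_0=0$, condition \refeqn{ROA} is exactly the region of attraction in~\cite[Proposition 4]{WuLee12}, and the cases $n=2,3$ give Propositions 2 and 3 of that paper. The last paragraph of the proof provides one exponential rate for almost all solutions. The factor in front of the exponential must depend on the initial state, since a solution that starts near an undesired equilibrium stays near it for a long time.

\section{Example}

The seven-spacecraft simulation of~\cite{WuLee12} shows the role of each part of Proposition \ref{prop:main}. Its gains are $k^\alpha_{ij}=25$ and $k^\beta_{ij}=25.1$, so $\psi^*=50$, and there are $4^6-1=4095$ undesired equilibria. By \refeqn{quat}, $F_i(P_i)\geq50\sin^2(\theta_i/2)$, where $\theta_i$ is the rotation angle of $P_i$. The simulation starts from $\theta_2=0.999\pi$ and $\theta_5=0.99\pi$, so that $\Psi>99$ initially, and \refeqn{ROA} fails. It is parts (i) and (iii) that bring almost every solution starting near this state into the region \refeqn{ROA}, where part (ii) applies.

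\begin{thebibliography}{99}

\bibitem{Lee12}
T.~Lee, ``Relative attitude control of two spacecraft on SO(3) using line-of-sight observations,'' in \emph{Proceedings of the American Control Conference}, 2012, pp. 167--172.

\bibitem{WuLee12}
T.-H. Wu and T.~Lee, ``Vision-based relative attitude formation tracking,'' arXiv:1209.2932, 2012.

\bibitem{WuLee14}
T.-H. Wu and T.~Lee, ``Spacecraft position and attitude formation control using line-of-sight observations,'' arXiv:1403.5339, 2014.

\bibitem{WuFle17}
T.-H. Wu, B.~Flewelling, F.~Leve, and T.~Lee, ``Spacecraft attitude-formation tracking using line-of-sight measurements,'' \emph{Journal of Guidance, Control, and Dynamics}, vol.~40, no.~10, pp. 2616--2629, 2017.

\bibitem{BulLew05}
F.~Bullo and A.~Lewis, \emph{Geometric Control of Mechanical Systems}. New York: Springer-Verlag, 2005.

\bibitem{BouBer25}
M.~Boughellaba, S.~Berkane, and A.~Tayebi, ``Attitude synchronization on SO(3) for heterogeneous multi-agent systems using vector measurements,'' arXiv:2503.22870, 2025.

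\bibitem{LiFen26}
Y.~Li, J.~Feng, and A.~Tayebi, ``Leader-follower attitude synchronization of rigid-body systems on SO(3),'' arXiv:2609.25580, 2026.

\bibitem{MusBou26}
A.-A. Mu\c{s}at and N.~Boumal, ``A non-autonomous center-stable set theorem for saddle avoidance in optimization,'' arXiv:2603.02782, 2026.

\bibitem{Kod89}
D.~Koditschek, ``The application of total energy as a Lyapunov function for mechanical control systems,'' \emph{Contemporary Mathematics}, vol.~97, pp. 131--157, 1989.

\bibitem{ShuOh81}
M.~Shuster and S.~Oh, ``Three-axis attitude determination from vector observations,'' \emph{Journal of Guidance and Control}, vol.~4, no.~1, pp. 70--77, 1981.

\bibitem{Lew80}
J.~Lewowicz, ``Lyapunov functions and topological stability,'' \emph{Journal of Differential Equations}, vol.~38, pp. 192--209, 1980.

\bibitem{Zgl09}
P.~Zgliczy\'nski, ``Covering relations, cone conditions and the stable manifold theorem,'' \emph{Journal of Differential Equations}, vol.~246, pp. 1774--1819, 2009.

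\bibitem{JinGe17}
C.~Jin, R.~Ge, P.~Netrapalli, S.~Kakade, and M.~Jordan, ``How to escape saddle points efficiently,'' in \emph{Proceedings of the International Conference on Machine Learning}, 2017, arXiv:1703.00887.

\end{thebibliography}

\end{document}
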